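# When Naive Monte Carlo Is Optimal: A Conditional Zero–One Law for Outage Simulation in GSC/MRC and Related Systems under Rician Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the worst-case cost of estimating a small outage probability $P$ grows with $1/P$ under correlated Rician fading. We consider receivers that rank their antennas and give fixed weights to fixed fractions of them. Algorithms know the channel statistics and may spend a polynomial overhead in the input size. For GSC/MRC with error-free ranking, convexity and classical volume algorithms give polynomial time. Assuming the randomized strong exponential time hypothesis (SETH), we prove that if the ranking is made from pilots with any nonzero noise, then no algorithm has cost $P^{-\alpha}$ with $\alpha<1$. Naive Monte Carlo therefore has the optimal exponent. More generally, under SETH the optimal exponent of every such receiver is zero or one, and it is zero exactly for full MRC and for decreasing weights with error-free ranking. The lower bound is asymptotic in the number $M$ of antennas. It holds even when all pairwise correlations tend to zero and the Rice factors are $O(\log M)$. Under a separate hypothesis (Gap-ETH), the upper tail of error-free GSC/MRC that selects one third of the antennas also has a positive exponent, already under Rayleigh fading.

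## I. Introduction

A receiver with more antennas than radio frequency chains has to rank its antennas before combining them. In generalized selection combining with maximum ratio combining (GSC/MRC), the $m$ best of $M$ antennas are used [1]. In practice the ranking comes from noisy pilots, so the selected antennas need not be the strongest ones [2], [3]. The strongest branches may also be unavailable, which leads to $N$-th best selection [4] and to other partial sums of order statistics.

With correlated branches, the outage probability $P$ of these receivers depends on a multivariate non-central chi-square law, for which there is no mature general-purpose numerical method [5]. Naive Monte Carlo (NMC) always applies, but needs about $1/P$ samples. Importance sampling [6] and splitting [7] reduce this cost for independent branches. For GSC/MRC with error-free ranking, Ghazal, Ben Rached and Al-Naffouri [8] gave an exponential twisting estimator, ETC, with bounded relative error for every Rician mean and nonsingular covariance. They left the extension of cross-entropy and splitting to general correlation open. Gaussian tilting has since been applied to fluid antennas [9].

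Bounded relative error concerns one fixed channel as the threshold vanishes, and the bound in [8] is at least exponential in $M$. A basic question is left unanswered: for which receivers can any method improve on NMC over all Rician channels?

The negative results in rare-event simulation that we know concern importance sampling with specified proposals [10], [11], or methods that see the model as a black box [12], [13]. NP-hardness is known for richer models, such as Bayesian networks [14] and neural networks [15]. We are not aware of a lower bound matching NMC for an explicit fading model and unrestricted algorithms.

In this paper, we (i) prove, assuming the strong exponential time hypothesis (SETH), that NMC has the optimal worst-case exponent for GSC/MRC with a fixed ratio $m/M<1$ and any nonzero ranking noise; (ii) extend this to a zero–one law for all receivers with block-constant rank weights, and to $N$-th best selection with fixed $N/M$ and error-free ranking; (iii) deduce the same bound for the work-normalized second moment of nonnegative unbiased estimators; and (iv) show, under Gap-ETH, that the upper tail of error-free GSC/MRC with $m=M/3$ is hard under Rayleigh fading.

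The main step shows that the output of a non-convex receiver can be made to follow any prescribed cosine sum of a few common scatterers. It uses the classical linearization of rank statistics by influence functions [16], and the extraction of a sinusoid from translates of an activation function, familiar from neural approximation [17]. A channel can only add antennas, so every coefficient has to be nonnegative. Non-convexity is what lets us meet this constraint.

Section II sets up the model and the cost measure. Sections III and IV treat convex and non-convex receivers. Section V considers the upper tail, Section VI collects the results in a table, and Section VII lists what remains open. Most proofs are in the appendices.

## II. Problem Formulation

Let $\mathbf h\sim\mathcal{CN}(\boldsymbol\mu,\boldsymbol\Sigma)$ be the channel of $M$ antennas, with $\boldsymbol\Sigma$ nonsingular. The true and the measured gains are
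$$X_i=|h_i|^2,\qquad \hat X_i=|h_i+\sigma e_i|^2,$$
where $\mathbf e\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $\mathbf h$ and $\sigma\ge0$. Let $X^{[j]}$ be the true gain of the antenna with the $j$-th largest measured gain. The pilot noise affects only the ranking.

A *block receiver* is specified by rational numbers $\sigma\ge 0$, $0=\theta_0<\theta_1<\dots<\theta_p=1$ and $w_1,\dots,w_p\ge0$. Adjacent weights are distinct, and not all weights vanish. For $M$ such that every $\theta_iM$ is an integer, its output is
$$H=\frac1M\sum_{i=1}^p w_i\sum_{\theta_{i-1}M<j\le\theta_iM}X^{[j]}.\tag{1}$$
Full MRC has $p=1$. GSC/MRC has $p=2$, $(w_1,w_2)=(1,0)$ and $m=\theta_1M$. We also consider *$N$-th best selection*, where $\sigma=0$ and $H=X^{[\theta M]}$ for a fixed rational $\theta\in(0,1)$.

We call a block receiver *convex* if $p=1$, or if $\sigma=0$ and $w_1>\dots>w_p$. All other block receivers, and $N$-th best selection, are called *non-convex*. In particular, GSC/MRC is non-convex whenever $\sigma>0$.

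Fix a receiver. An instance consists of $M$ and rational $\boldsymbol\mu,\boldsymbol\Sigma,\gamma_{\rm th}>0$, written with $b$ bits in total. Its outage probability is $P=\mathbb P(H\le\gamma_{\rm th})$. A randomized algorithm *estimates* $P$ if it returns $\log\hat P$, where $P/2\le\hat P\le2P$ with probability at least $0.9$.

The *cost exponent* $\alpha^*$ of the receiver is the infimum of the $\alpha\geq0$ for which some algorithm estimates $P$ on every instance in expected time
$$b^{O(1)}P^{-\alpha}.\tag{2}$$
The exponent of the upper tail $\mathbb P(H>\gamma_{\rm th})$ is defined in the same way. NMC, run until it has seen $100$ outages, estimates $P$ by Chebyshev's inequality and uses $100/P$ samples on average. Gaussian digits can be generated on demand at polynomial expected cost per sample. Hence $\alpha^*\le1$.

Our lower bounds use the following hypotheses, both for randomized algorithms with error probability at most $1/3$.

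- **SETH** [18]. For every $\alpha<1$ there is a $k$ such that satisfiability of $k$-CNF formulas in $n$ variables cannot be decided in time $O(2^{\alpha n})$.
- **Gap-ETH** [19], [20]. There are $c,\eta>0$ such that, for 3-CNF formulas with $m$ clauses, time $O(2^{cm})$ does not suffice to distinguish satisfiable formulas from those in which at most $(1-\eta)m$ clauses can be satisfied.

The letters $C$ and $c$ denote positive constants that may depend on the receiver and may change between occurrences.

## III. Estimation Cost: Convex Receivers

The easy side of the law follows from classical algorithms for volumes and log-concave integrals [21], [22]. We include it to complete the classification.

**Theorem 1.** *For a convex receiver, $P$ can be approximated to relative error $\varepsilon$, with probability at least $0.9$, in time polynomial in $b$ and $1/\varepsilon$. In particular, $\alpha^*=0$.*

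The proof is in Appendix A.

## IV. Estimation Cost: Non-Convex Receivers

Our main result is that, under SETH, the exponent takes no intermediate value.

**Theorem 2.** *Fix a non-convex receiver.*

*(a) Under SETH, $\alpha^*=1$. The lower bound holds even for algorithms that are only required to work on channels with*
$$\boldsymbol\Sigma=\mathbf I+\mathbf V\mathbf V^T,\qquad \|\mathbf v_i\|\le\frac1{\log M},\qquad|\mu_i|^2\le C\log M,\tag{3}$$
*where $\mathbf v_i$ is the $i$-th row of the real matrix $\mathbf V$ and $C$ depends only on the receiver. It also holds for algorithms that only approximate $\log(2/P)$ within a constant factor.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm estimates $P$ on all channels in expected time polynomial in $b$.*

*Both statements also hold for the upper tail.*

Under (3), every correlation coefficient between distinct antennas is at most $(\log M)^{-2}$ in modulus, and every scattering power tends to one. The proof has three ingredients, which we state first.

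### A. The Influence of One Antenna

For $\nu\in\mathbb C$, let $\mathbb E_\nu$ and $\mathbb P_\nu$ refer to one antenna with $h=\nu+z$, where $z\sim\mathcal{CN}(0,1)$. Most antennas in our construction are *background* antennas, whose line-of-sight components are drawn from $\mathcal{CN}(0,L^2-1)$ for an integer $L\ge2$. Such an antenna has $h\sim\mathcal{CN}(0,L^2)$.

For $i<p$, the background selection threshold and the mean true gain at that threshold are
$$t_i=(L^2+\sigma^2)\log\frac1{\theta_i},\qquad \kappa_i=\mathbb E[X\mid\hat X=t_i]=\rho_L^2t_i+\rho_L\sigma^2,\tag{4}$$
where $\rho_L=L^2/(L^2+\sigma^2)$. Put $t_p=\kappa_p=0$ and $\lambda_i=w_i-w_{i+1}$, with $w_{p+1}=0$. The *influence function* of a block receiver is
$$\varphi=\sum_{i=1}^p\lambda_i\varphi_i,\qquad\varphi_i(\nu)=\mathbb E_\nu\big[(X-\kappa_i)\mathbf 1_{\{\hat X>t_i\}}\big].\tag{5}$$
For $N$-th best selection, put $t=L^2\log(1/\theta)$ and $\varphi(\nu)=(L^2/\theta)\,\mathbb P_\nu(X>t)$.

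Writing each indicator as one minus its complement gives
$$\varphi(\nu)=A|\nu|^2+A_0+\psi(\nu),\tag{6}$$
where $A=w_1\geq0$ for a block receiver and $A=0$ for $N$-th best selection. The function $\psi$ is the Gaussian convolution of a bounded radial function with Gaussian decay. It is therefore radial and smooth, its derivatives of each order are bounded, and $|\psi(\nu)|\le Ce^{-c|\nu|^2}$.

**Proposition 1.** *Fix $L$. Let $Q$ be a large multiple of the denominators of the receiver's rank fractions, and put $M=Q^{22}$ and $\delta=Q^{-5}$. There is an explicit number $\gamma_Q$ with the following property. Let $\Pi$ be any probability measure on $\{|\nu|\le Q\}$, let $\nu_1,\dots,\nu_M$ be i.i.d. with law*
$$(1-\delta)\,\mathcal{CN}(0,L^2-1)+\delta\,\Pi,$$
*and let $h_i=\nu_i+z_i$ with independent $z_i\sim\mathcal{CN}(0,1)$. Then, with $C$ independent of $Q$ and $\Pi$,*
$$\mathbb P\left(\Big|H-\gamma_Q-\delta\int\varphi\,d\Pi\Big|>CQ^{-7}\right)\le Ce^{-Q^2}.$$

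The proof is in Appendix B. Non-convexity enters through the next statement, in which $\Delta$ is the Laplacian on $\mathbb C=\mathbb R^2$.

**Proposition 2.** *For every non-convex receiver, there are an integer $L\geq2$ and a rational $\nu_*\ge0$ such that $\Delta\varphi(\nu_*)<0$.*

The proof is in Appendix C. We fix this $L$ from now on.

*Remark 1.* The role of noise can be seen in (5). With error-free ranking, a GSC/MRC antenna contributes $(X-t_1)_+$, which is convex in $h$. With noisy ranking, a weak antenna is sometimes selected by mistake and displaces a better one. Making it slightly stronger makes the mistake more frequent, and can lower the output.

### B. Prescribing the Output

Consider channels of the form
$$\mathbf h=\boldsymbol\mu+\mathbf V\mathbf g+\mathbf z,\tag{7}$$
where $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$ represents $n$ common scatterers and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$ is independent of $\mathbf g$.

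**Proposition 3.** *Fix a non-convex receiver and let $n$ be large. Let*
$$f(\mathbf x)=\sum_lc_l\cos(\boldsymbol\xi_l^T\mathbf x),\qquad\mathbf x\in\mathbb R^n,$$
*have rational data, and put $F=n+\lceil\sum_l|c_l|\rceil$ and $\Xi=\max_l\|\boldsymbol\xi_l\|_1$. A randomized algorithm, running in time polynomial in $F$, $\Xi$ and the length of the data, returns $M\le(F+\Xi)^C$ and rational $\boldsymbol\mu,\mathbf V,\gamma_0$ and $\tau>0$. With probability at least $0.9$, they satisfy*
$$\|\mathbf v_i\|\le C\,\Xi,\qquad|\mu_i|^2\le C(n^2\Xi^2+\log M),\tag{8}$$
*and the channel (7) satisfies*
$$\mathbb P\big(|H-\gamma_0-\tau f(\operatorname{Re}\mathbf g)|>\tau/4\big)\le e^{-n^2/3}.\tag{9}$$

The proof is in Appendix D.

### C. Encoding a Formula

To obtain the exponent one, each Boolean variable must cost only one bit of rarity. We read the variables from the signs of $\operatorname{Re}\mathbf g$.

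**Proposition 4.** *Fix $k$, let $n$ be large, put $B=\lceil\log n\rceil$, and let $\beta\in\{1/B,\,n^{-2}\}$. From a $k$-CNF formula $\Phi$ in $n-1$ variables one can compute, in polynomial time, a function $f$ as in Proposition 3 such that:*

1. *if $\Phi$ is unsatisfiable, then $f\ge1$ everywhere;*
2. *if $\Phi$ is satisfiable, then $\mathbb P(f(\operatorname{Re}\mathbf g)\le1/8)\ge2^{-n-o(n)}$;*
3. *$\Xi=O(\beta B^6)$, with $F=n^{O(1)}$ for $\beta=1/B$ and $F=\exp(O(B^7))$ for $\beta=n^{-2}$.*

*The implied constants may depend on $k$.*

The proof is in Appendix E.

### D. Proof of Theorem 2

Apply Propositions 4 and 3 to $\Phi$, and set $\gamma_{\rm th}=\gamma_0+\tau/2$. With probability at least $0.9$, the resulting instance satisfies (8) and
$$\begin{aligned}\Phi\text{ satisfiable}&\ \Longrightarrow\ P\ge2^{-n-o(n)},\\ \Phi\text{ unsatisfiable}&\ \Longrightarrow\ P\le e^{-n^2/3}.\end{aligned}\tag{10}$$

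For (a), take $\beta=n^{-2}$. Then $M$, $b$ and the construction time are $\exp(O(\log^7n))=2^{o(n)}$, and (8) implies (3) for large $n$.

Suppose that an algorithm attains (2) with $\alpha<1$, and fix $\alpha'\in(\alpha,1)$. Run it for at most $2^{\alpha'n}$ steps. Accept if it halts and its estimate of $\log(1/P)$ is at most $n^{3/2}$.

If $\Phi$ is satisfiable, then by (10) and Markov's inequality the algorithm halts in time with probability $1-o(1)$, and a correct estimate is $O(n)$. If $\Phi$ is unsatisfiable, a correct estimate is $\Omega(n^2)$, so we reject whether or not the algorithm halts. The total error probability is at most $0.2+o(1)$. The same reasoning applies to constant-factor approximations of $\log(2/P)$. Since $\alpha'$ does not depend on $k$, this contradicts SETH.

For (b), take $k=3$ and $\beta=1/B$. The construction then runs in polynomial time, so a polynomial-time estimator would put 3-SAT in BPP.

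For the upper tail, use $-f$ and $\gamma_{\rm th}=\gamma_0-\tau/2$. ∎

The theorem also applies to a work-normalized criterion of the kind used in [6]–[8].

**Corollary 1.** *Assume SETH, and fix a non-convex receiver and $\alpha<1$. No algorithm produces, on all channels satisfying (3), a nonnegative unbiased estimator $\hat\ell$ of $P$ with*
$$\mathbb E[\mathrm{Time}]\cdot\frac{\mathbb E[\hat\ell^{\,2}]}{P^2}\le b^{O(1)}P^{-\alpha},$$
*where the time includes any tuning phase.*

*Proof.* On the instance used for (a), generate independent copies of $\hat\ell$ for $2^{\alpha'n}$ steps, and accept if one of them exceeds $4^{-n}$. By the Paley–Zygmund inequality, $\mathbb P(\hat\ell\ge P/2)\ge P^2/(4\mathbb E\hat\ell^{\,2})$. In the satisfiable case, Wald's identity then bounds the expected time to acceptance by $2^{\alpha n+o(n)}$. In the unsatisfiable case, Markov's inequality bounds the acceptance probability by $2^n4^ne^{-n^2/3}$. This contradicts SETH. ∎

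*Remark 2.* Bounded relative error does not separate the two classes. Take a block receiver with $\sigma=0$ and $0<w_1<w_2$. For fixed $M$, its outage set lies between two balls with radii proportional to $\sqrt{\gamma_{\rm th}}$. The ETC likelihood ratio is $O(\gamma_{\rm th}^M)$ on this set, and $P=\Theta(\gamma_{\rm th}^M)$. The argument of [8] therefore gives bounded relative error for each fixed channel, although $\alpha^*=1$ under SETH.

*Remark 3.* Theorem 2 is a worst-case statement for growing arrays. The hard instances have many antennas, specially chosen line-of-sight components, and thresholds close to the typical output. Their covariance matrices have small off-diagonal entries but large leading eigenvalues. The theorem does not exclude good estimators for small arrays or for particular channel models.

## V. Estimation Cost: The Upper Tail with Error-Free Ranking

The upper tail of GSC/MRC matters when the receiver belongs to an eavesdropper, or when its output is a detection statistic. This event is the complement of a convex set, so Theorem 1 gives no relative error guarantee for it.

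**Theorem 3.** *Consider GSC/MRC with $\sigma=0$ and $m=M/3$, and fix $\varepsilon_0\in(0,1)$. Restrict attention to Rayleigh channels with equal powers and $\|\boldsymbol\Sigma-\mathbf I\|\le\varepsilon_0$ in operator norm. Under Gap-ETH, the cost exponent of the upper tail is positive. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the upper tail cannot be estimated in polynomial time.*

The proof is in Appendix F. It follows the pattern of hardness proofs for sparse principal components [24].

## VI. Theoretical Comparison: A Tabular Summary

Table I lists the outage exponents over all nonsingular Rician channels, with the rank fractions held fixed.

**Table I. Cost exponent of the outage probability**

| Receiver | Ranking | $\alpha^*$ | Hypothesis |
|---|---|---|---|
| Full MRC | irrelevant | 0 | none |
| GSC/MRC and other decreasing block weights | error-free | 0 | none |
| Block weights that increase somewhere | error-free | 1 | SETH |
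| $N$-th best selection | error-free | 1 | SETH |
| GSC/MRC and all other non-constant block weights | noisy | 1 | SETH |

## VII. Conclusion

Assuming SETH, the worst-case cost of outage estimation for a block receiver under Rician fading is either polynomial in the input size or has the same exponent in $1/P$ as NMC. GSC/MRC is in the first class with error-free ranking, and in the second with any amount of pilot noise. An extension of splitting, cross-entropy or exponential twisting that improves this exponent on all correlated channels must therefore use a property, such as convexity, that noisy selection destroys.

Three questions are not settled here. First, the exact exponent of the upper tail with error-free ranking is unknown, since Theorem 3 only shows that it is positive. Second, Theorem 2 uses Rice factors of order $\log M$, and we do not know whether it holds for bounded Rice factors or Rayleigh fading. Third, structured covariances, such as those of Jakes' model, may admit efficient estimators even with noisy ranking.

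## Appendix A: Proof of Theorem 1

For a convex receiver, $H$ is the maximum, over all assignments of the weights to the antennas, of a nonnegative combination of the $|h_i|^2$. Hence $\mathcal K=\{H\le\gamma_{\rm th}\}$ is convex. Also
$$\bar w\|\mathbf h\|^2/M\le H\le w_1\|\mathbf h\|^2/M,$$
where $\bar w>0$ is the average weight. So $\mathcal K$ lies between two known balls centred at the origin.

Let $q_0(\mathbf h)=(\mathbf h-\boldsymbol\mu)^H\boldsymbol\Sigma^{-1}(\mathbf h-\boldsymbol\mu)$. The ellipsoid method [23] finds $\mathbf h_0\in\mathcal K$ such that $q=q_0-q_0(\mathbf h_0)\ge-1$ on $\mathcal K$. It suffices to approximate $I=\int_{\mathcal K}e^{-q}$.

Shrinking the inner ball towards $\mathbf h_0$ by a factor $2^{-\mathrm{poly}(b)}$ gives a known ball in $\mathcal K$ on which $q\le1$. Hence $I\ge e^{-T_0}\operatorname{vol}\mathcal K$ for a known $T_0=\mathrm{poly}(b)$. Put $T=T_0+\log(8/\varepsilon)$ and $J=\lceil8T^2/\varepsilon\rceil$.

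The region $q>T$ contributes at most $\varepsilon I/8$. Moreover, $(1-q/J)_+^J\le e^{-q}$ everywhere, and $(1-q/J)^J\ge e^{-q-q^2/J}$ for $-1\le q\le T$. The convex body
$$\{(\mathbf h,\mathbf y)\in\mathcal K\times\mathbb R^J:\ 0\le y_j\le1-q(\mathbf h)/J\ \text{ for all }j\}$$
therefore has volume in $[(1-\varepsilon/4)I,\,I]$.

This body has a polynomial-time membership test, and known inner and outer balls whose radii have ratio $2^{\mathrm{poly}(b,1/\varepsilon)}$. For such a body, [21] approximates the volume in randomized time polynomial in the dimension, the logarithm of that ratio, and the inverse relative error. ∎

## Appendix B: Proof of Proposition 1

Put $Y=Q^3$. Let $S(x,y)=\mathbb P(\hat X>x,X>y)$ for one antenna, and write $S=(1-\delta)S_0+\delta S_1$ for its background and $\Pi$ components. Let $\hat S$ be the empirical version of $S$.

Kiefer's inequality [25] states that, for $M$ i.i.d. points in the plane, $\mathbb P(\sup|\hat S-S|>u)\le Ce^{-Mu^2}$. Since $Q\le\sqrt Y/2$, we also have $\mathbb P(X>y)\le Ce^{-cy}$ for $y\ge Y$. Hence, except with probability $Ce^{-Q^2}$,
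$$\sup|\hat S-S|\le\delta^2\quad\text{and}\quad\max_iX_i\le Y.\tag{11}$$
We work on this event.

*Block receivers.* We have $H=\sum_i\lambda_iT_i$, where $T_i=M^{-1}\sum_{j\le\theta_iM}X^{[j]}$. Fix $i$, and define
$$\hat K(x)=\frac1M\sum_j(X_j-\kappa_i)\mathbf 1_{\{\hat X_j>x\}}=\int_0^\infty\hat S(x,y)\,dy-\kappa_i\hat S(x,0).$$
Define $K_0$ and $K_1$ in the same way from $S_0$ and $S_1$. By (11) and the tail bound, uniformly in $x$,
$$\hat K(x)=(1-\delta)K_0(x)+\delta K_1(x)+O(\delta^2Y).\tag{12}$$

For $i<p$, let $\hat t$ be the $(\theta_iM+1)$-th largest measured gain. For $i=p$, let $\hat t=0$. Almost surely,
$$T_i=\theta_i\kappa_i+\hat K(\hat t).$$

Suppose that $i<p$. Since $\hat S(\hat t,0)=\theta_i$, (11) gives $|S_0(\hat t,0)-\theta_i|\le2\delta$, and so $\hat t=t_i+O(\delta)$. The function $K_0$ is smooth, and the choice of $\kappa_i$ in (4) gives $K_0'(t_i)=0$. Thus $K_0(\hat t)=K_0(t_i)+O(\delta^2)$.

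Under $\mathbb P_\nu$, the density of $\hat X$ is at most one, and $\mathbb E_\nu[X\mid\hat X=x]\le1+\max(x,|\nu|^2)$. So $K_1$ is $O(Q^2)$-Lipschitz near $t_i$. Substituting in (12) yields
$$T_i=\theta_i\kappa_i+(1-\delta)K_0(t_i)+\delta\int\varphi_i\,d\Pi+O(\delta^2Y).$$
For $i=p$, this follows directly from (12). Multiply by $\lambda_i$ and sum. The terms that do not involve $\Pi$ define $\gamma_Q$, and $\delta^2Y=Q^{-7}$.

*$N$-th best selection.* Here $\hat S(H,0)=\theta-1/M$, so $H=t+O(\delta)$ as above. The function $S_0(\cdot,0)$ has derivative $-\theta/L^2$ at $t$, and $S_1(\cdot,0)$ is 1-Lipschitz. By (11),
$$\theta=\theta-\frac{\theta}{L^2}(H-t)+\delta\big(S_1(t,0)-\theta\big)+O(\delta^2).$$
This is the claim with $\gamma_Q=t-\delta L^2$. ∎

## Appendix C: Proof of Proposition 2

A smooth radial function with nonnegative Laplacian is convex in $\log|\nu|$. For $N$-th best selection, $\varphi$ is bounded and nonconstant, so its Laplacian must be negative somewhere.

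Consider a non-convex block receiver, and suppose that $\Delta\varphi\ge0$ everywhere for every $L$. If $\sigma=0$, choose $i<p$ with $\lambda_i<0$. If $\sigma>0$, choose any $i<p$. In both cases $\lambda_i\neq0$.

Let $R=\sqrt{t_i}$ and let $L\to\infty$. By (4), $\kappa_j=t_j+O(1)$ for every $j$. For fixed real $y$, take $\nu=Re^{y/R}=R+y+O(1/R)$. Then
$$X-\kappa_i=2R(y+\operatorname{Re}z)+O(1+|z|^2).$$
The indicator of $\hat X>t_i$ converges almost surely to that of $y+U>0$, where $U=\operatorname{Re}(z+\sigma e)$. Put $\rho=1/(1+\sigma^2)$, so that $\mathbb E[\operatorname{Re}z\mid U]=\rho U$. Dominated convergence gives
$$\frac{\varphi_i(Re^{y/R})}{2R}\longrightarrow G(y):=\mathbb E\big[(y+\rho U)\mathbf 1_{\{U>-y\}}\big].$$

For $j\ne i$, we have $|\sqrt{t_j}-R|\ge cL$. The indicator in $\varphi_j$ is then constant, except with probability $O(e^{-cL^2})$. Hence $[\varphi_j(Re^{y/R})-\varphi_j(R)]/(2R)$ tends to $0$ or to $y$.

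The functions $y\mapsto[\varphi(Re^{y/R})-\varphi(R)]/(2R)$ are convex by assumption. They converge pointwise to $\lambda_iG$ plus an affine function, so $\lambda_iG$ is convex.

Now $G(y)\to0$ as $y\to-\infty$, and $G(y)\to\infty$ as $y\to\infty$. So $G$ is not concave, which rules out $\lambda_i<0$.

If $\sigma>0$, then $\rho<1$. Since $\mathbb E[U\mid U>-y]=|y|+o(1)$ as $y\to-\infty$, we have $G(y)<0$ for all sufficiently negative $y$. A convex function with limit zero at $-\infty$ is nonnegative. So $G$ is not convex, which rules out $\lambda_i>0$.

This contradiction shows that $\Delta\varphi$ is negative somewhere for some $L$. By radial symmetry and continuity, the point can be taken real, nonnegative and rational. ∎

## Appendix D: Proof of Proposition 3

Write $\Delta\varphi(\nu_*)=-4D<0$. Since $A\ge0$, (6) shows that $\psi\not\equiv0$. As $\psi$ is radial and integrable, there is a rational $\omega>0$ with
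$$\hat\psi:=\int_{\mathbb C}\psi(\nu)\cos(\omega\operatorname{Re}\nu)\,d\nu\ne0.$$

Put $y_l=\boldsymbol\xi_l^T\mathbf g/\omega$ and $\zeta=1+\lceil n\Xi/\omega\rceil$. On the event $\|\mathbf g\|_\infty\le n$, we have $|y_l|\le\zeta$. Choose an integer $\varrho=\zeta+O(\sqrt{\log F})$, with $\varrho\geq\zeta$, such that
$$\int_{|\nu|>\varrho-\zeta}|\psi|\le\frac{|\hat\psi|}{40F}.\tag{13}$$

An antenna *type* is a pair $(\mu,\mathbf v)$, consisting of a mean and a row of $\mathbf V$. We construct a nonnegative measure on types.

*Step 1: one cosine.* Let $s_l$ be the sign of $c_l/\hat\psi$. The measure $\Pi_l$ has $\mathbf v=\boldsymbol\xi_l/\omega$, and its $\mu$-component has the nonnegative density
$$\frac{|c_l|}{|\hat\psi|}\big(1+s_l\cos(\omega\operatorname{Re}\mu)\big)\mathbf 1_{\{|\mu|\le\varrho\}}.$$
Its mass is $m_l\le C|c_l|\varrho^2$.

The density is even, so the term $A|\mu+y_l|^2$ in (6) integrates to a constant plus $Am_l|y_l|^2$. Since $\psi$ is even,
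$$\int_{\mathbb C}\psi(\mu+y_l)\cos(\omega\operatorname{Re}\mu)\,d\mu=\hat\psi\cos(\omega\operatorname{Re}y_l).$$
Using (13) for the truncation, we obtain, on $\|\mathbf g\|_\infty\le n$,
$$\int\varphi(\mu+\mathbf v^T\mathbf g)\,d\Pi_l=a_l+Am_l|y_l|^2+c_l\cos(\boldsymbol\xi_l^T\operatorname{Re}\mathbf g)+E_l,\tag{14}$$
where $a_l$ does not depend on $\mathbf g$ and $|E_l|\le|c_l|/(20F)$.

*Step 2: cancelling the quadratic term.* Put $\eta=1/(F\varrho\zeta^2)$. The measure $\Pi_l'$ has mass $Am_l/(D\eta^2)$, row $\mathbf v=\eta\boldsymbol\xi_l/\omega$, and $\mu$ uniform on the circle $|\mu|=\nu_*$.

Since $\varphi$ is radial, the average of $\varphi(\mu+\eta y_l)$ over this circle equals the average of $\varphi$ over the circle of radius $\eta|y_l|$ centred at $\nu_*$. By Taylor's formula, this is $\varphi(\nu_*)-D\eta^2|y_l|^2+O(\eta^4\zeta^4)$. Therefore
$$\int\varphi(\mu+\mathbf v^T\mathbf g)\,d\Pi_l'=a_l'-Am_l|y_l|^2+O(m_l\eta^2\zeta^4),\tag{15}$$
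with $a_l'$ independent of $\mathbf g$. The errors in (15) sum to $O(1/F)$.

Let $\Lambda$ be the sum of all the $\Pi_l$ and $\Pi_l'$, together with an atom at the type $(0,\mathbf 0)$. Choose the atom so that the total mass is an integer $Q$, admissible in Proposition 1, with $F\varrho\le Q\le(F+\Xi)^C$. Adding (14) and (15) gives, for an explicit constant $a$ and large $n$,
$$\Big|\int\varphi(\mu+\mathbf v^T\mathbf g)\,d\Lambda-a-f(\operatorname{Re}\mathbf g)\Big|\le\frac1{10}\qquad\text{if }\|\mathbf g\|_\infty\le n.\tag{16}$$

*Step 3: drawing the array.* Take $M=Q^{22}$ and $\delta=Q^{-5}$, and draw $M$ independent types. With probability $1-\delta$, a type has $\mathbf v=\mathbf 0$ and $\mu\sim\mathcal{CN}(0,L^2-1)$. Otherwise it is drawn from $\Lambda/Q$.

Condition on $\mathbf g$ with $\|\mathbf g\|_\infty\le n$. The numbers $\nu_i=\mu_i+\mathbf v_i^T\mathbf g$ are then i.i.d. as in Proposition 1, with $\Pi$ the image of $\Lambda/Q$. The support condition holds because $\varrho+\nu_*+\zeta\le Q$.

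Put $\tau=\delta/Q=Q^{-6}$ and $\gamma_0=\gamma_Q+\tau a$. As $n\to\infty$, $\gamma_0$ tends to the output of a pure background array, which is positive. By Proposition 1 and (16), for large $n$,
$$|H-\gamma_0-\tau f(\operatorname{Re}\mathbf g)|\le\tau/8\tag{17}$$
except with probability $Ce^{-Q^2}+ne^{-n^2}\le(C+n)e^{-n^2}$. This probability is over both the types and the fading.

By Markov's inequality, with probability at least $0.99$ over the types, (17) fails with conditional probability at most $100(C+n)e^{-n^2}$. With probability at least $0.99$, all background means satisfy $|\mu_i|^2\le C\log M$. The other means have modulus at most $\max(\varrho,\nu_*)$, and $\log F\le\log M$. This gives (8).

*Step 4: finite precision.* The constants above are built from explicit integrals in bounded dimension, with piecewise smooth integrands and Gaussian tails. Riemann sums give them to any prescribed inverse polynomial accuracy in time polynomial in $M$ and the data length. We can therefore replace $\gamma_0$ by a rational number within $\tau/8$.

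In the same time, we can sample types with exact rows $\mathbf v_i$ and rational means $\mu_i'$. These can be coupled to the ideal types so that, with probability at least $0.98$, all rows agree and all $|\mu_i'-\mu_i|\le1/M$.

Given $\mathbf g$, the likelihood ratio between the channels with means $\boldsymbol\mu'$ and $\boldsymbol\mu$ has second moment $\exp(2\|\boldsymbol\mu'-\boldsymbol\mu\|^2)\le e^2$. By the Cauchy–Schwarz inequality, (17) fails for the rounded channel with probability at most
$$e\sqrt{100(C+n)e^{-n^2}}\le e^{-n^2/3}.$$
Together with the rounding of $\gamma_0$, this proves (9). The construction fails with probability at most $0.04$. ∎

## Appendix E: Proof of Proposition 4

We first apply the standard symmetrization. Add a new variable as a positive literal to every clause. Then add, for each clause, the clause with all its literals negated. The new formula has $n$ variables and at most $(2n+1)^{k+1}$ distinct clauses, each of width at most $k+1$. It is invariant under complementing the assignment. It is satisfiable exactly when $\Phi$ is, since one may take the new variable to be false.

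Put $R=4B^6$, and consider the integrated Landau kernel
$$u(t)=\frac{\int_t^1(1-s^2)^R\,ds}{\int_0^1(1-s^2)^R\,ds}.$$
Since $R$ is even, $u$ is nonincreasing on $\mathbb R$. Hence $u\ge1$ on $(-\infty,0]$, and $0\le u\le2$ on $[-1,1]$. The denominator is at least $1/(R+1)$, so
$$u(t)\le(R+1)e^{-B^2}\qquad\text{for }\ \frac1{2B^2}\le t\le1.\tag{18}$$

Represent a literal by $(j,s)$, with $s=1$ for a positive literal and $s=-1$ for a negative one. Define
$$t_j=\frac{\sin(\beta x_j)}{\beta B},\qquad f(\mathbf x)=\sum_{\text{clauses }\mathcal C}\ \prod_{(j,s)\in\mathcal C}u(st_j)^2.$$

*Claim 1.* Given $\mathbf x$, set variable $j$ to true when $t_j>0$. If $\Phi$ is unsatisfiable, some clause has $st_j\le0$ for all its literals. Its term is at least one, and all other terms are nonnegative.

*Claim 2.* Fix a satisfying assignment. Consider the event that each $x_j=\operatorname{Re}g_j$ has the sign prescribed by this assignment and $1/B\le|x_j|\le B$. Its probability is $(1/2-O(1/B))^n=2^{-n-o(n)}$.

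On this event $\beta|x_j|\le1$, so $t_j$ has the sign of $x_j$ and $1/(2B^2)\le|t_j|\le1$. Every clause then has a factor covered by (18). Thus
$$f(\mathbf x)\le(2n+1)^{k+1}4^k(R+1)^2e^{-2B^2},$$
which is below $1/8$ for large $n$.

*Claim 3.* Each clause term is a trigonometric polynomial in at most $k+1$ of the variables $\beta x_j$, of degree at most $4R+2$ in each. The function $f$ is even by the symmetrization, so only cosines remain in its expansion. There are polynomially many terms, their coefficients are rational and computable in polynomial time, and $\Xi=O(\beta B^6)$.

Each Fourier coefficient of a clause term is bounded by the supremum of that term. For $\beta=1/B$, we have $|t_j|\le1$, so this supremum is at most $4^{k+1}$. For $\beta=n^{-2}$, we have $|t_j|\le n^2$, so it is at most $n^{O(R)}=\exp(O(B^7))$. The bounds on $F$ follow. ∎

## Appendix F: Proof of Theorem 3

The gap problem for 3-CNF formulas remains hard when each variable occurs a bounded number of times, at the price of a smaller $\eta$ and a linear increase in size [26]. It is NP-hard for some $\eta>0$ by the PCP theorem [27].

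Given such a formula with $m$ clauses, form the usual graph with one triangle per clause and an edge between each pair of contradictory literals. It has $M=3m$ vertices and degree at most a constant $d$. If the formula is satisfiable, the graph has an independent set of size $m$. In the other case, all independent sets have size at most $(1-\eta)m$.

Let $\mathbf A$ be the adjacency matrix and $\mathbf J$ the all-ones matrix. Fix a rational $\varepsilon\in(0,\varepsilon_0/(13d))$, and set
$$\boldsymbol\mu=\mathbf 0,\qquad\boldsymbol\Sigma=\mathbf I+\varepsilon\Big(\frac{4d}m\mathbf J-\mathbf A\Big),\qquad\lambda=1+4d\varepsilon.$$
The diagonal entries of $\boldsymbol\Sigma$ are equal, and $\|\boldsymbol\Sigma-\mathbf I\|\le13d\varepsilon<\varepsilon_0$. Take $\gamma_{\rm th}=\Gamma/3$, for a constant $\Gamma$ chosen below. The upper tail is
$$P_+=\mathbb P\Big(\max_{|S|=m}\|\mathbf h_S\|^2>\Gamma m\Big).$$
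For $|S|=m$, let $\mathbf a$ be the constant unit vector on $S$.

If $S$ is independent, then $|\mathbf a^T\mathbf h_S|^2$ is exponential with mean $\lambda$. In the satisfiable case, therefore, $P_+\ge e^{-\Gamma m/\lambda}$.

In the other case, every $S$ spans at least $\eta m$ edges, since deleting one endpoint of each edge leaves an independent set. So $\bar d=\mathbf a^T\mathbf A_S\mathbf a$ lies in $[2\eta,d]$, and $\|\mathbf A_S\mathbf a\|^2\le d\bar d$. For a real unit vector $\mathbf y=r\mathbf a+\mathbf y_\perp$ with $\mathbf y_\perp\perp\mathbf a$,
$$\mathbf y^T\mathbf A_S\mathbf y\ge r^2\bar d-2|r|\|\mathbf y_\perp\|\sqrt{d\bar d}-d\|\mathbf y_\perp\|^2\ge\tfrac12r^2\bar d-3d(1-r^2).$$
It follows that
$$\lambda_{\max}(\boldsymbol\Sigma_S)\le1+\varepsilon\max(4d-\bar d/2,\,3d)\le\lambda-\varepsilon\eta.$$
Chernoff's bound with parameter $s=1/(\lambda-\varepsilon\eta/2)$, and a union bound over the at most $8^m$ sets $S$, give
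$$P_+\le\left(\frac{8}{1-s(\lambda-\varepsilon\eta)}\right)^me^{-s\Gamma m}.$$
Since $s>1/\lambda$, a large constant $\Gamma$ makes this at most $e^{-m}e^{-\Gamma m/\lambda}$.

An estimate within a factor two now separates the two cases for large $m$. Stopping the algorithm as in the proof of Theorem 2, an estimator with exponent $\alpha$ solves the gap problem in time $m^{O(1)}e^{\alpha\Gamma m/\lambda}$. Gap-ETH therefore bounds $\alpha$ away from zero, and a polynomial-time estimator would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
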